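\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Multi-Agent Bandits with Unequal Heavy Tails: Whose Tail Sets the Regret?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperative bandits with heavy-tailed rewards are usually studied under one moment bound shared by all players. We give each player its own bound and ask whose bound sets the regret. With observed actions it is the best player's. With unobserved actions, we show that the minimax regret is the maximum, over coalitions, of the rate at which the coalition's best member would learn the coalition's joint action alone. A win-stay, lose-shift rule with no per-arm statistics attains this rate. We then characterize all attainable worst-case guarantees when each player knows its own bound and has arbitrary partial knowledge of the others. If the bounds are fully private, a protocol that is optimal for homogeneous teams must pay the worst player's rate on the whole joint action space. For $M$ players with $K$ actions each, the smallest possible worst-case price of privacy is a factor $K^{(M-1)/4}$. All rates are tight up to logarithmic factors for fixed $M$.
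\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly picks an action and sees a noisy measurement of its value~\cite{robbins}. When the action is chosen jointly by a team, each member may take its own measurement, and the measurements need not be equally good. One sensor may be well shielded while another suffers bursts of interference.

Chang, Jafarnia-Jahromi and Jain~\cite{cjj} introduced cooperative bandits in which the players do not share actions, rewards, or both. When actions are observed, deviations can serve as signals~\cite{changlu}. When neither is shared, the algorithms of~\cite{cjj,nguyen} explore on a fixed schedule, and their guarantees depend on the gaps and need a unique optimal joint arm. Leader--follower methods~\cite{kao,biyik} give the players unequal roles, and~\cite{biyik} lets them observe the reward with unequal reliability, but there the followers see the leaders' actions.

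For a single learner with $n$ arms and noise whose moment of order $1+\varepsilon$ is at most $v$, the minimax regret over $T$ rounds is about $(vn^{\varepsilon}T)^{1/(1+\varepsilon)}$~\cite{bcl}. The cost of not knowing $(\varepsilon,v)$ is studied in~\cite{genalti}, and heavy-tailed teams that exchange messages in~\cite{dubey,wangxu}.

Feng, Parada, Jiang, Yi and Chang~\cite{feng} brought heavy tails to the model of~\cite{cjj}. Their players have one commonly known pair $(\varepsilon,v)$, and hence one confidence radius. We ask what happens when the asymmetry extends to the tails themselves. Does the team learn at the rate of its best member or of its worst? Does it matter whether the players know who is who?

\textbf{Our contributions.} Let $\rho_i(n)$ be the single-learner rate of player $i$ on $n$ arms, $K_S$ the number of joint actions of a coalition $S$, and $N$ the number of joint arms. With unobserved actions and publicly known tails, the minimax regret is of order
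\[
\max_{S}\ \min_{j\in S}\ \rho_j(K_S)
\]
(Theorems~\ref{thm:C} and~\ref{thm:lower}). Each coalition is as good as its best member, and the team is as bad as its worst coalition. When the tails are not public, we determine the whole set of attainable guarantees, for every structure of partial knowledge (Theorems~\ref{thm:D} and~\ref{thm:lower}). The bounds are gap-free and allow ties. Table~\ref{tab:summary} shows that the three regimes differ polynomially. To our knowledge, neither question has been studied before.

Several ingredients are borrowed. Truncation and two-point hard distributions come from~\cite{bcl}. Staying with an action while it beats one's average payoff plus a margin is the average testing rule of Arieli and Babichenko~\cite{arieli}, a form of aspiration learning~\cite{karandikar,chasparis}; those works prove asymptotic results. We combine it with Page's cumulative-sum test~\cite{page}. Our second algorithm uses successive elimination~\cite{evendar}, widens a leader's margins to cover its followers' errors as in~\cite{kao}, and tries candidate plans in order of cost as in universal search~\cite{levin}. The lower bound sets a decoy against a hidden better arm, as in~\cite{lattimore,hadiji}. The new devices are the ordered aspirations of Section~\ref{sec:C} and the plans of Section~\ref{sec:D}, which any subset of players can safely decline.

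\begin{table*}[t]
\caption{Regret up to logarithmic factors, for fixed $M$ and rates between $N$ and $T$. The last column is for protocols that are near-optimal on homogeneous teams. The example has three players with $K\le T^{1/5}$ actions each, $v_i=1$, and tail exponents $1,\frac12,\frac12$.}
\label{tab:summary}
\centering
\begin{tabular}{lccc}
\toprule
& \textbf{Prob.\ B} & \textbf{Prob.\ C} & \textbf{Prob.\ D (fully private)}\\
\midrule
Actions observed? & Yes & No & No\\
Others' tails known? & Not needed & Yes & No\\
Algorithm & \texttt{mRUCB-Intervals}~\cite{feng} & \texttt{mHT-Shift} & \texttt{mHT-Plans}\\
Regret & $\min_i\rho_i(N)$ & $\max_S\min_{j\in S}\rho_j(K_S)$ & $\max_i\rho_i(N)$\\
Example & $K^{3/2}T^{1/2}$ & $K^{2/3}T^{2/3}$ & $KT^{2/3}$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Preliminaries}

\subsection{Teams with unequal tails}

There are $M\ge2$ players, and player $i$ has actions $\mathcal A_i=\{1,\dots,K_i\}$ with $K_i\ge2$. A \emph{coalition} is a nonempty set $S$ of players. Put $K_S=\prod_{i\in S}K_i$, $K_{\ge m}=K_m\cdots K_M$ and $N=K_{\ge1}$; empty products equal $1$. The horizon $T\ge N$ is known.

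Each joint arm $\bm a$ has an unknown mean $\mu_{\bm a}\in[0,1]$. Playing it draws a vector $(X^1,\dots,X^M)$, independently of the past, from an unknown law with
\begin{equation}\label{eq:moment}
\mathbb E X^i=\mu_{\bm a},\qquad \mathbb E|X^i-\mu_{\bm a}|^{1+\varepsilon_i}\le v_i ,
\end{equation}
where $\varepsilon_i\in(0,1]$ and $v_i>0$. Player $i$ sees only $X^i$. Our upper bounds allow any dependence between the coordinates, and our lower bounds use independent ones. We call $\tau=(\varepsilon_i,v_i)_{i\le M}$ the \emph{profile}.

Let $y_t=\mu_{\bm a(t)}$ be the mean of the arm played in round $t$, and fix an optimal arm $\bm a^\star$ with mean $\mu^\star$. For a given protocol, $R(\tau)$ is the supremum of $\mathbb E\sum_{t\le T}(\mu^\star-y_t)$ over all instances satisfying~(\ref{eq:moment}). Define
\begin{align}
\rho_i(n)&=(v_i\,n^{\varepsilon_i}\,T)^{1/(1+\varepsilon_i)},\\
\Phi(\tau)&=\max\Big\{N,\ \max_S\min_{j\in S}\rho_j(K_S)\Big\}.
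\end{align}
Throughout, $L=6\ln T$, so that $L>8$ and $\log_2T\le L/4$. The notation $\tilde O$ and $\tilde\Theta$ hides factors that depend only on $M$ and $T$ and are polynomial in $L$ for fixed $M$.

\subsection{Information structures}

The players agree on a protocol in advance and cannot communicate afterwards. Our algorithms are deterministic. The lower bound also covers protocols with a random seed, private or shared, whose law does not depend on the profile or the instance. Problem~A of~\cite{feng} has a common reward, so unequal tails do not arise in it. We keep the other two names and add a third.

\emph{Problem~B (observed actions).} Each player sees the joint action and knows its own pair $(\varepsilon_i,v_i)$.

\emph{Problem~C (public tails).} No player sees another's action, and all know $\tau$.

\emph{Problem~D (private tails).} No player sees another's action. The protocol is designed for an arbitrary set $\mathcal T$ of profiles. Player $i$ is then told only its \emph{view} $\sigma_i(\tau)$, where $\sigma_i$ is any fixed map on $\mathcal T$ that determines $(\varepsilon_i,v_i)$. This describes devices that are programmed together and then calibrated separately on site. Problem~C is the case $\sigma_i(\tau)=\tau$.

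\subsection{Robust sums over intervals}

A player who cannot see the joint action must estimate sums of changing means. For $\delta>0$ put
\begin{equation}\label{eq:b}
z_i(\delta)=(v_i/\delta)^{1/\varepsilon_i},\qquad b_i(\delta)=L\,(1+z_i(\delta)).
\end{equation}
The \emph{$\delta$-clipped reward} $x^i_t$ is the projection of player $i$'s reward $X^i_t$ onto $[-z_i(\delta),1+z_i(\delta)]$.

\begin{lemma}\label{lem:conc}
Fix a protocol, an instance, a player $i$ and $\delta>0$. With probability at least $1-2T^{-4}$, every interval $I\subseteq\{1,\dots,T\}$ satisfies
\begin{equation}\label{eq:conc}
\Big|\sum_{t\in I}(x^i_t-y_t)\Big|\le b_i(\delta)+2\delta|I| .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$, put $e_t=x_t-y_t$, and condition on the whole past, which determines $y_t$. Clipping changes $X_t$ only if $|X_t-y_t|>z$, and then by at most $|X_t-y_t|$. Hence $|\mathbb Ee_t|\le vz^{-\varepsilon}=\delta$. Also $|e_t|\le\min\{|X_t-y_t|,1+z\}$, so $\mathbb Ee_t^2\le v(1+z)^{1-\varepsilon}\le(1+z)\delta$.

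Take $\lambda=1/(1+z)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E\exp(\pm\lambda e_t)\le\exp(2\lambda\delta)$. Iterating over $t\in I$ and applying Markov's inequality shows that~(\ref{eq:conc}) fails for a given $I$ with probability at most $2e^{-L}=2T^{-6}$. There are at most $T^2$ intervals.
\end{proof}

Each upper bound below applies the lemma at most $T^2$ times, so failures add at most $1$ to the expected regret. We argue on the \emph{good event} that none occurs.

\section{Problem~B: Unequal Tails, Observed Actions}

This benchmark needs only a small change to \texttt{mRUCB-Intervals}~\cite{feng,changlu}. In that algorithm the team cycles through a set of active joint arms. A player deviates if its confidence interval for the scheduled arm lies strictly below its interval for another active arm. Everyone sees the deviation, discards that round, and removes the arm at the end of the cycle. We let player $i$ take $\delta_i=\rho_i(N)/T$ and use the average of its $\delta_i$-clipped rewards, with radius $b_i(\delta_i)/n+2\delta_i$ after $n$ pulls.

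\begin{proposition}\label{prop:B}
In Problem~B, this protocol has $R(\tau)=O\big(L\,(N+\min_i\rho_i(N))\big)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:conc} to the sequence of rewards of each player from each arm. On the good event $\bm a^\star$ is never removed. If an arm with gap $\Delta$ is pulled an $(n+1)$th time, then $\bm a^\star$ has at least $n$ pulls and nobody has deviated. Hence $n\Delta\le4b_i(\delta_i)+8\delta_in$ for every $i$. Adding one last pull and one signal per arm bounds the regret by $2N+4Nb_i(\delta_i)+8\delta_iT$. Finally, $Nb_i(\delta_i)=L(N+\rho_i(N))$.
\end{proof}

\section{Problem~C: Public Tails, Unobserved Actions}\label{sec:C}

With hidden actions, the best player can reach the others only through their own noisy rewards. \texttt{mHT-Shift} (Algorithm~\ref{alg:C}) sends no messages. Each player keeps its action until its rewards have fallen short of an \emph{aspiration} by a given total, and then moves to its next action. Noisier players have lower aspirations and tolerate larger shortfalls. The team therefore turns like an odometer, with the precise players as the fast wheels.

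Put $\kappa=\prod_i(1+1/K_i)$ and $\delta=\sqrt\kappa\,L\,\Phi(\tau)/T$. Write $b_m=b_m(\delta)$, and number the players so that $b_1\le\dots\le b_M$. Let $C_0=0$ and
\begin{equation}\label{eq:Cm}
C_m=(K_m+1)(C_{m-1}+3b_m).
\end{equation}
Define a common bonus and individual margins by
\[
\gamma_t=2C_M\Big(1+\sum_{s<t}\frac1s\Big),\qquad d_m(t)=\frac{b_m}{t}+4\delta .
\]
The aspiration of player $m$ in round $t$ is
\begin{equation}\label{eq:asp}
A^m_t=\frac1t\Big(\gamma_t+\sum_{s<t}x^m_s\Big)+d_m(t)+2\sum_{j>m}d_j(t).
\end{equation}

\begin{algorithm}[t]
\caption{\texttt{mHT-Shift} (player $m$)}\label{alg:C}
\begin{algorithmic}[1]
\STATE $a_m\gets1$; $F\gets0$.
\FOR{$t=1,\dots,T$}
\STATE Play $a_m$ and compute the $\delta$-clipped reward $x^m_t$.
\STATE $F\gets\max\{0,\ F+A^m_t-x^m_t\}$.
\IF{$F>C_{m-1}+b_m$}
\STATE Advance $a_m$ cyclically in $\mathcal A_m$; $F\gets0$.
\ENDIF
\ENDFOR
\end{algorithmic}
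\end{algorithm}

For the analysis, define the noiseless levels
\[
\theta_t=\frac1t\Big(\gamma_t+\sum_{s<t}y_s\Big),\qquad
\theta^{m}_t=\theta_t+2\sum_{j>m}d_j(t)
\]
for $0\le m\le M$, and the shortfalls $Z_m(I)=\sum_{t\in I}(\theta^m_t-y_t)$. On the good event, the first term of~(\ref{eq:asp}) is within $b_m/t+2\delta$ of $\theta_t$. Together with~(\ref{eq:conc}), this shows that $\sum_{t\in I}(A^m_t-x^m_t)$ differs from $Z_m(I)+\sum_{t\in I}d_m(t)$ by at most $b_m+\sum_{t\in I}d_m(t)$. So for every interval $I$,
\begin{equation}\label{eq:sandwich}
Z_m(I)-b_m\le\sum_{t\in I}(A^m_t-x^m_t)\le Z_{m-1}(I)+b_m .
\end{equation}
Call round $t$ \emph{feasible} if $\theta^0_t\le\mu^\star$.

\begin{lemma}\label{lem:search}
Assume the good event and let $0\le m\le M$. If $I$ is an interval of feasible rounds in which every player $j>m$ plays $a^\star_j$, then $Z_m(I)\le C_m$.
\end{lemma}

\begin{proof}
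We use induction on $m$. For $m=0$ we have $y_t=\mu^\star\ge\theta^0_t$ on $I$.

Let $m\ge1$, and call a maximal interval on which player $m$ keeps one action a \emph{spell}. After the update in round $t$, $F$ is the largest sum of $A^m_s-x^m_s$ over the intervals of the current spell that end at $t$, the empty one included.

Let $J$ be the nonempty intersection of a spell with $I$, and let $J'$ be $J$ without its last round. No switch is triggered in $J'$, so the left side of~(\ref{eq:sandwich}) gives $Z_m(J')\le C_{m-1}+2b_m$. The last round is feasible and adds at most $1\le b_m$. Thus $Z_m(J)\le C_{m-1}+3b_m$.

Now take a spell on $a^\star_m$ that begins in $I$. The induction hypothesis applies to each of its subintervals inside $I$. By the right side of~(\ref{eq:sandwich}), $F\le C_{m-1}+b_m$ there, so this spell covers the rest of $I$. All spells meeting $I$, except possibly the first, begin in $I$, and any $K_m$ consecutive spells include one on $a^\star_m$. Hence $I$ meets at most $K_m+1$ spells, and~(\ref{eq:Cm}) gives the claim.
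\end{proof}

\begin{theorem}\label{thm:C}
In Problem~C, \texttt{mHT-Shift} satisfies
\begin{equation}\label{eq:thmC}
R(\tau)\le16M\sqrt\kappa\,L\,\Phi(\tau)+13\kappa L^2N .
\end{equation}
Every protocol has $R(\tau)\ge\min\{T,\Phi(\tau)\}/(32M)$.
\end{theorem}

\begin{proof}
The lower bound is part of Theorem~\ref{thm:lower}. For the upper bound, put $G=2C_M$, $\bar b=\sum_jb_j$ and $\underline\mu=\mu^\star-8M\delta$. By~(\ref{eq:Cm}), $C_M\ge3\bar b\ge1+2\bar b$.

\emph{Step~1: A potential.} Let $u_t=\theta_t+G/t$. The identity $(t+1)\theta_{t+1}=t\theta_t+y_t+G/t$ gives
\begin{equation}\label{eq:u}
u_{t+1}-u_t=\frac{y_t-\theta_t}{t+1}.
\end{equation}

\emph{Step~2: The potential ends above $\underline\mu$.} Round $1$ is infeasible because $\theta_1=G>1$. Let $s\le T$ be the last infeasible round. Then $\theta_s>\underline\mu-2\bar b/s$. Since $y_s\ge0$ and $\underline\mu\le1$,
\[
u_{s+1}\ge\frac{s\,\theta_s}{s+1}+\frac Gs\ge\underline\mu-\frac{1+2\bar b}{s+1}+\frac Gs\ge\underline\mu+\frac{C_M}{s}.
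\]
By Lemma~\ref{lem:search} with $m=M$, every sum $\sum_{t=s+1}^{t'}(\theta_t-y_t)$ with $t'\le T$ is at most $C_M$. The weights $1/(t+1)$ decrease, so summation by parts gives
\[
\sum_{t=s+1}^{T}\frac{\theta_t-y_t}{t+1}\le\frac{C_M}{s+2}.
\]
By~(\ref{eq:u}), $u_{T+1}\ge\underline\mu$.

\emph{Step~3: Regret.} We have $(T+1)u_{T+1}=\sum_{t\le T}y_t+G(2+\sum_{t\le T}1/t)$, and the last bracket is at most $L$. Since $T\ge4$,
\begin{equation}\label{eq:regC}
\sum_{t\le T}(\mu^\star-y_t)\le10M\delta T+2LC_M .
\end{equation}

\emph{Step~4: The size of $C_M$.} Unrolling~(\ref{eq:Cm}) gives $C_M\le3\kappa\sum_mK_{\ge m}b_m$. The coalition $\{m,\dots,M\}$ has a member $j$ with $\rho_j(K_{\ge m})\le\Phi$. For this member,
\[
z_j(\delta)\le\frac{\Phi}{K_{\ge m}}(\sqrt\kappa L)^{-1/\varepsilon_j}\le\frac{\Phi}{K_{\ge m}\sqrt\kappa L}.
\]
As $b_m\le b_j$, we get $K_{\ge m}b_m\le LK_{\ge m}+\Phi/\sqrt\kappa$. Since $\sum_mK_{\ge m}\le2N$, it follows that $C_M\le6\kappa LN+3M\sqrt\kappa\,\Phi$. Substituting in~(\ref{eq:regC}) and adding $1$ for the failure event gives~(\ref{eq:thmC}).
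\end{proof}

Always $\kappa\le(3/2)^M$, and $\kappa\le e$ when every $K_i\ge M$. If all $v_i=1$ and $\varepsilon_1\ge\dots\ge\varepsilon_M$, the rate is
\[
\Phi=\max_m\ (K_m\cdots K_M)^{\frac{\varepsilon_m}{1+\varepsilon_m}}\,T^{\frac1{1+\varepsilon_m}} .
\]
Thus a player's tail is charged only for its own actions and those of noisier players. The maximizing coalition can be neither a singleton nor the whole team: in the example of Table~\ref{tab:summary} it is the two heavy-tailed players. The same structure appears for finite variances $v_1\le\dots\le v_M$, where the max--min equals $\max_m\sqrt{v_mK_{\ge m}T}$.

\section{Problem~D: Private Tails, Unobserved Actions}\label{sec:D}

\texttt{mHT-Shift} uses the whole profile to rank the players and set their thresholds. In Problem~D a player must follow the same strategy in all profiles that it cannot tell apart, so the guarantees for different profiles compete. We show that a player's view matters only through one number, which measures how much regret it is prepared to spend on exploration.

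A \emph{budget rule} $\beta$ assigns a number $\beta_i\ge N$ to each player $i$ and each of its views. With $\beta_i$ evaluated at $\sigma_i(\tau)$, define
\begin{equation}\label{eq:Psi}
\begin{split}
\Psi_\beta(\tau)=\max\Big\{&\max_i\beta_i,\\
&\max_S\max_{i\in S}\min_{j\in S}\,Tv_j\Big(\frac{K_S}{\beta_i}\Big)^{\varepsilon_j}\Big\}.
\end{split}
\end{equation}
The second term is the loss from a gap that no member of $S$ can locate among $K_S$ joint actions before member $i$ has spent its budget. It will be useful to note that
\begin{equation}\label{eq:ident}
Tv_j\Big(\frac{K_S}{\beta_i}\Big)^{\varepsilon_j}=\rho_j(K_S)\Big(\frac{\rho_j(K_S)}{\beta_i}\Big)^{\varepsilon_j}.
\end{equation}

\subsection{Every budget rule is attainable}

\texttt{mHT-Plans} (Algorithm~\ref{alg:D}) runs through a fixed list of guesses about the team. A \emph{plan} consists of a numbering of the players, an integer $1\le k\le\log_2T$, and powers of two $g_1,\dots,g_M\in[1,T^3]$. There are at most $M!\,L^{M+1}$ plans. Within a plan we use its numbering. Put $W_0=0$ and
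\begin{equation}\label{eq:W}
W_m=3K_m(W_{m-1}+g_m),
\end{equation}
and call $2^kW_M$ the \emph{size} of the plan. Player $m$ \emph{joins} the plan if
\begin{equation}\label{eq:join}
g_m\ge b_m(2^{-k})\quad\text{and}\quad\max_{j\le m}K_{\ge j}\,g_j\le4L\beta_m .
\end{equation}
It can check this from its own view, and nobody is told who has joined. The team maintains an \emph{incumbent} arm $\bm a^0$, of which each player knows its own coordinate. A player who does not join plays that coordinate throughout the plan. We use the constants $w_m=6\cdot5^{m-1}$ and $E_m=6\cdot5^m-6$, which satisfy $w_m=E_{m-1}+6$ and $E_m=4w_m+E_{m-1}$.

\begin{algorithm}[t]
\caption{\texttt{mHT-Plans}}\label{alg:D}
\begin{algorithmic}[1]
\STATE $\bm a^0\gets(1,\dots,1)$.
\FOR{each plan, in an agreed order of nondecreasing size}
\STATE Each player decides by~(\ref{eq:join}) whether it joins.
\STATE Run \textsc{Solve}$(M,k)$; $\bm a^0\gets$ the current joint arm.
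\ENDFOR
\STATE Play $\bm a^0$ in all remaining rounds.
\end{algorithmic}
\smallskip
\textsc{Solve}$(m,\ell)$, which does nothing if $m=0$:
\begin{algorithmic}[1]
\STATE Player $m$ sets $U\gets\mathcal A_m$ if it joined, else $U\gets\{a^0_m\}$.
\FOR{stage $r=1,\dots,\ell$}
\FOR{each of $K_m$ slots}
\STATE Player $m$ takes the next $c\in U$, cyclically.
\STATE Run \textsc{Solve}$(m-1,r)$.
\STATE All players hold their actions for $2^rg_m$ rounds. Player $m$ sets $f(c)$ to its average $2^{-k}$-clipped reward in these rounds.
\ENDFOR
\STATE Remove from $U$ each $c$ with $f(c)<\max_Uf-3w_m2^{-r}$.
\ENDFOR
\STATE Player $m$ takes $a^0_m$ if $a^0_m\in U$, and otherwise a maximizer of $f$ on $U$.
\STATE Run \textsc{Solve}$(m-1,\ell)$.
\end{algorithmic}
\end{algorithm}

The number of slots does not depend on $U$, so the timing of all calls is deterministic and known to everyone. During a call \textsc{Solve}$(m,\ell)$ the players above $m$ do not move. With their actions fixed, let $V$ be the largest mean available when every non-joining player plays its incumbent action. Let $V^0\le V$ be the mean when all of $1,\dots,m$ play their incumbent actions. The good event is now~(\ref{eq:conc}) for all players and all $\delta=2^{-k}$ with $1\le k\le\log_2T$.

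\begin{lemma}\label{lem:solve}
On the good event, whichever players join, every call \textsc{Solve}$(m,\ell)$
\begin{enumerate}
\item[(a)] lasts at most $2^\ell W_m$ rounds;
\item[(b)] if completed, ends at an arm with mean at least $\max\{V^0,\,V-E_m2^{-\ell}\}$;
\item[(c)] has $\sum_t(V-y_t)\le8L^mW_m$ over its rounds, even if the horizon cuts it short.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$; the case $m=0$ is trivial. Let $V(c)$ be the value of $V$ for an inner call made while player $m$ holds $c$.

(a) The length is at most $\sum_{r\le\ell}K_m2^r(W_{m-1}+g_m)+2^\ell W_{m-1}\le2^\ell W_m$.

(b) If player $m$ did not join, then $V(a^0_m)=V$ and the claim follows from the last inner call. Suppose it joined. By~(\ref{eq:conc}) and~(\ref{eq:join}), a score in stage $r$ is within $3\cdot2^{-r}$ of the mean of the arm being held. By induction,
\[
-(E_{m-1}+3)2^{-r}\le f(c)-V(c)\le3\cdot2^{-r}.
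\]
So differences of scores are within $w_m2^{-r}$ of the corresponding differences of values. It follows that an action removed in stage $r$ has $V(c)<V-2w_m2^{-r}$, and an action of value $V$ always survives. Comparing with that action, every survivor of stage $r$ has
\begin{equation}\label{eq:surv}
V(c)\ge V-4w_m2^{-r},
\end{equation}
and a top scorer has $V(c)\ge V-w_m2^{-r}$.

If $a^0_m$ survives, the last inner call has the same $V^0$, and it ends with mean at least $\max\{V^0,V-(4w_m+E_{m-1})2^{-\ell}\}$. Otherwise it ends with mean at least
\[
V-(w_m+E_{m-1})2^{-\ell}\ge V-2w_m2^{-\ell}>V(a^0_m)\ge V^0 .
\]

(c) Every action used in stage $r$ has $V-V(c)\le8w_m2^{-r}$. This is trivial if $r=1$ or player $m$ did not join, and follows from~(\ref{eq:surv}) otherwise. By (a)--(c) for the inner call, one slot therefore contributes at most
\begin{multline*}
8L^{m-1}W_{m-1}+8w_m(W_{m-1}+g_m)+E_{m-1}g_m\\
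\le62L^{m-1}(W_{m-1}+g_m).
\end{multline*}
The last inner call obeys the same bound. There are at most $\ell K_m+1\le\frac38LK_m$ such terms, and~(\ref{eq:W}) finishes the proof.
\end{proof}

\begin{theorem}\label{thm:D}
In Problem~D, for every budget rule $\beta$, \texttt{mHT-Plans} satisfies
\[
R(\tau)\le41\,M!\,(3L^2)^{M+1}\,\Psi_\beta(\tau)\quad\text{for all }\tau\in\mathcal T .
\]
\end{theorem}

\begin{proof}
Write $\Psi=\Psi_\beta(\tau)$ and $\overline W=6\cdot3^ML\Psi$. We may assume $\Psi\le T/2$, since $R(\tau)\le T$. If player $m$ joins a plan, then by~(\ref{eq:W}) and~(\ref{eq:join}),
\begin{equation}\label{eq:Wbar}
K_{\ge m+1}W_m=\sum_{j\le m}3^{m-j+1}K_{\ge j}\,g_j\le\overline W .
\end{equation}

\emph{Step~1: Every plan is safe.} By Lemma~\ref{lem:solve}(b) with $m=M$, the mean of the incumbent never decreases. We claim that over the rounds of any plan,
\begin{equation}\label{eq:safe}
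\sum_t(\mu_{\bm a^0}-y_t)\le8L^M\overline W .
\end{equation}
This is clear if nobody joins. Otherwise let $m$ be the highest-numbered player who joins. The plan then consists of at most $L^{M-m}K_{\ge m+1}$ calls \textsc{Solve}$(m,\cdot)$, together with periods in which the final arm of the preceding such call is held. Each of these calls has $V\ge V^0=\mu_{\bm a^0}$. By Lemma~\ref{lem:solve}(b) the holding periods contribute at most zero, and by Lemma~\ref{lem:solve}(c) each call contributes at most $8L^mW_m$. Now~(\ref{eq:Wbar}) gives~(\ref{eq:safe}).

\emph{Step~2: Some plans are joined by everyone.} Let $k^\star$ be the largest integer with $\delta^\star:=2^{-k^\star}\ge\Psi/T$. Then $1\le k^\star\le\log_2T$ and $\delta^\star T<2\Psi$. Number the players in nondecreasing order of $b_j(\delta^\star)$, and let $g_j$ be the power of two in $[b_j(\delta^\star),2b_j(\delta^\star))$.

For $j\le m$, apply~(\ref{eq:Psi}) with $S=\{j,\dots,M\}$ and $i=m$. Some $j'\ge j$ has $v_{j'}(K_S/\beta_m)^{\varepsilon_{j'}}\le\delta^\star$, that is, $z_{j'}(\delta^\star)\le\beta_m/K_S$. Hence
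\[
K_{\ge j}\,g_j\le2K_S\,b_{j'}(\delta^\star)\le2L(N+\beta_m)\le4L\beta_m .
\]
In particular $g_j\le LT\le T^3$. These data define a plan $P_k$ for each $1\le k\le k^\star$. Everyone joins it, because $b_m(2^{-k})\le b_m(\delta^\star)\le g_m$. Its size is $2^kW^\star$, where $W^\star$ does not depend on $k$, and $W^\star\le\overline W$ by~(\ref{eq:Wbar}). Once $P_k$ is complete, Lemma~\ref{lem:solve}(b) and Step~1 show that the incumbent's gap stays at most $E_M2^{-k}$.

\emph{Step~3: The incumbent improves in time.} Consider any plan, of size $\lambda$. Let $k$ be the largest index for which $P_k$ has size less than $\lambda$, or $k=0$ if there is none. During the plan the incumbent's gap is at most $E_M2^{-k}$. If $k<k^\star$, the plan lasts at most $\lambda\le2^{k+1}W^\star$ rounds, so this gap costs at most $2E_M\overline W$. In all other plans, and after the last plan, the gap is at most $E_M\delta^\star$.

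\emph{Step~4: Summing.} Since $E_M\le6L^M$, Steps~1 and~3 bound the expected regret by
\[
M!\,L^{M+1}\cdot20L^M\overline W+12L^M\Psi+1 ,
\]
which is at most $123\,M!\,3^ML^{2M+2}\Psi$.
\end{proof}

\subsection{No protocol does better}

The converse rests on one observation. A player who alone controls the reward can learn nothing about its teammates.

\begin{theorem}\label{thm:lower}
For every protocol for Problem~D there is a budget rule $\beta$ such that, for all $\tau\in\mathcal T$,
\[
R(\tau)\ge\frac{\min\{T,\Psi_\beta(\tau)\}}{32M}\ge\frac{\min\{T,\Phi(\tau)\}}{32M}.
\]
\end{theorem}

\begin{proof}
Noiseless instances satisfy~(\ref{eq:moment}) for every profile.

\emph{Step~1: Search cost.} Let one uniformly chosen arm pay $1$ and all others $0$. Until that arm is played, the run is the same as with all rewards zero. It is therefore found within $t$ rounds with probability at most $t/N$. Summing over $t\le N$ gives $R(\tau)\ge(N-1)/2$.

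\emph{Step~2: Defining the budgets.} For a player $i$ and $\Delta\in(0,1]$, the \emph{decoy instance} pays everyone $\frac\Delta2\mathbf 1\{a_i=1\}$ without noise. Here player $i$'s actions are determined by its view and the seed. So the expected regret $r_i(\Delta)$ depends on $\tau$ only through $\sigma_i(\tau)$, and
\[
\beta_i=\max\Big\{N,\ 16M\sup_{0<\Delta\le1}r_i(\Delta)\Big\}
\]
is a budget rule. Together with Step~1, this gives $R(\tau)\ge\beta_i/(16M)$ for each $i$.

\emph{Step~3: A neglected joint action.} Fix $\tau$, $S$ and $i\in S$. Put $z=\beta_i/K_S\ge1$ and
\[
\Delta=\tfrac12\min\Big\{1,\ \min_{j\in S}v_jz^{-\varepsilon_j}\Big\}.
\]
For the first inequality it remains to show $R(\tau)\ge\Delta T/16$. We may thus assume $r_i(\Delta)<\Delta T/16$.

On the decoy instance, the expected number of rounds with $a_i\ne1$ is $2r_i(\Delta)/\Delta$. At least $K_S/2$ joint actions $\bm c$ of $S$ have $c_i\ne1$. For one of them, the number $n$ of rounds in which $S$ plays $\bm c$ satisfies
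\begin{equation}\label{eq:neglect}
\mathbb E\,n\le\frac{4r_i(\Delta)}{\Delta K_S}\le\min\Big\{\frac T8,\ \frac{z}{4M\Delta}\Big\}.
\end{equation}

\emph{Step~4: Hiding a better arm.} Change the decoy instance only on the arms where $S$ plays $\bm c$. There, each member of $S$ independently receives $z$ with probability $p=\Delta/z$ and $0$ otherwise, and each outsider receives $\Delta$. These arms have mean $\Delta$. For $j\in S$, the centered moment of order $1+\varepsilon_j$ is at most $2pz^{1+\varepsilon_j}=2\Delta z^{\varepsilon_j}\le v_j$, so~(\ref{eq:moment}) holds.

Run both instances with the same seed, and draw the Bernoulli variables in advance for each round and each member. In both instances, the observations of $S$ do not depend on the outsiders' actions. Hence $S$ acts identically in the two runs, unless a variable attached to one of the $n$ rounds of the decoy run equals $1$. By~(\ref{eq:neglect}) this has probability at most $Mp\,\mathbb En\le1/4$, and also $\Pr(n>T/2)\le1/4$. So with probability at least $1/2$, the new run spends at least $T/2$ rounds on arms with gap at least $\Delta/2$. This gives $R(\tau)\ge\Delta T/8$.

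\emph{Step~5: $\Psi_\beta\ge\Phi$.} This is clear if some $\beta_i\ge\Phi$. Otherwise $\Phi>N$, so some $S$ has $\rho_j(K_S)\ge\Phi>\beta_i$ for all $i,j\in S$. Then each term~(\ref{eq:ident}) for this $S$ is at least $\Phi$.
\end{proof}

By Theorems~\ref{thm:D} and~\ref{thm:lower}, a function on $\mathcal T$ is an attainable regret bound, up to logarithmic factors for fixed $M$, if and only if it dominates $\min\{T,\Psi_\beta\}$ for some budget rule $\beta$.

For a single profile and $S$ equal to the whole team, the last proof does not use that actions are hidden. It then gives $R(\tau)\ge\min\{T,\max\{N,\min_j\rho_j(N)\}\}/(32M)$ in Problem~B, so Proposition~\ref{prop:B} is tight as well.

\section{The Price of Private Tails}

We now take the \emph{fully private} case. Fix $\bar\varepsilon\in(0,1]$, let $\mathcal T$ contain all profiles with every $\varepsilon_i\le\bar\varepsilon$, and let $\sigma_i(\tau)=(\varepsilon_i,v_i)$. First, a protocol that is near-optimal for homogeneous teams is governed by its worst player, however precise the others are.

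\begin{corollary}\label{cor:worst}
Some protocol has $R(\tau)=\tilde O(N+\max_i\rho_i(N))$ for all $\tau$. Conversely, fix a pair $(\varepsilon,v)$ with $\varepsilon\le\bar\varepsilon$, and let $\rho$ be its rate on $N$ arms. Suppose that a protocol has $R\le\eta\rho<T/(32M)$, with $\eta\ge1$, when all players have this pair. Then
\[
R(\tau)\ge\frac{\rho}{32M\,(32M\eta)^{1/\varepsilon}}
\]
whenever at least one player has this pair.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:D} with $\beta_i=\max\{N,\rho_i(N)\}$, and take $j=i$ in~(\ref{eq:ident}).

For the converse, take the budget rule of Theorem~\ref{thm:lower}. At the homogeneous profile $\Psi_\beta\le32M\eta\rho$. With $S$ the whole team,~(\ref{eq:ident}) gives $\beta_i\ge\rho\,(32M\eta)^{-1/\varepsilon}$ for every $i$. Player $i$ has the same budget in every profile in which it has this pair, and $R(\tau)\ge\min\{T,\beta_i\}/(32M)$ there.
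\end{proof}

A designer may instead give up optimality on homogeneous teams and minimize the largest ratio to the public-tail rate.

\begin{corollary}\label{cor:price}
Let all $K_i=K$, let $T\ge N^2$, and put $\alpha=\bar\varepsilon/(1+\bar\varepsilon)$. Then
\[
\inf_{\text{protocols}}\ \sup_{\tau\in\mathcal T}\ \frac{R(\tau)}{\min\{T,\Phi(\tau)\}}=\tilde\Theta\big(K^{(M-1)\alpha^2}\big).
\]
For $\bar\varepsilon=1$ the right side is $\tilde\Theta(K^{(M-1)/4})$.
\end{corollary}

\begin{proof}
Put $\Gamma=(N/K)^{\alpha^2}$ and $\Lambda=\Gamma^{1/\bar\varepsilon}$, so that $\Gamma\Lambda=(N/K)^\alpha$.

\emph{Step~1: Upper bound.} Take $\beta_i=\max\{N,\Gamma\rho_i(K)\}$, which is at most $\Gamma\Phi$. Given $S$ and $i\in S$, let $j$ minimize $\rho_j(K_S)$ over $S$. Then $\rho_j(K_S)\le\Phi$, and also
\[
\rho_j(K_S)\le\rho_i(K_S)\le(N/K)^\alpha\rho_i(K)\le\Lambda\beta_i .
\]
So the term~(\ref{eq:ident}) is at most $\Phi\Lambda^{\bar\varepsilon}=\Gamma\Phi$. Hence $\Psi_\beta\le\Gamma\Phi$, and Theorem~\ref{thm:D} together with $R(\tau)\le T$ gives the bound.

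\emph{Step~2: Lower bound.} Choose $v$ so that the pair $(\bar\varepsilon,v)$ has rate $N$ on $K$ arms. Let $\tau$ give this pair to everyone, so that $\Phi(\tau)=\Gamma\Lambda N$. Let $\tau'$ give it to player $1$ only, with the other $v_j$ so small that $\rho_j(N)\le N$. Then $\Phi(\tau')=N$.

In Theorem~\ref{thm:lower}, player $1$ has the same budget $\beta_1$ in both profiles. If $\beta_1\ge\Gamma N$, then $\Psi_\beta(\tau')\ge\Gamma\Phi(\tau')$. Otherwise~(\ref{eq:ident}), for the whole team and $i=1$, gives $\Psi_\beta(\tau)\ge\Phi(\tau)\Lambda^{\bar\varepsilon}=\Gamma\Phi(\tau)$. In both cases $\Gamma\Phi\le N^{7/4}\le T$, so the ratio is at least $\Gamma/(32M)$.
\end{proof}

\section{Conclusion}

When the players' tails differ, the information structures separate by polynomial factors. Observed actions give the team the rate of its best player. With hidden actions, the worst coalition sets the rate through its best member. If the tails are also private, each player must fix an exploration budget without knowing how much help it will get, and these budgets describe all attainable guarantees.

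Our rates are tight in the horizon, the action counts and the tail parameters, but not in the number of players. The factor $\kappa$ in Theorem~\ref{thm:C} is exponential in $M$ when the action sets have bounded size. The overhead in Theorem~\ref{thm:D} is $(\log T)^{O(M)}$, so \texttt{mHT-Plans} establishes attainability but is not a practical method. We do not know whether either overhead can be made polynomial in $M$. We have also assumed a known horizon and treated only worst-case regret; gap-dependent rates under unequal tails remain open.

\begin{thebibliography}{99}

\bibitem{robbins} H.~Robbins, ``Some aspects of the sequential design of experiments,'' \emph{Bull. Amer. Math. Soc.}, vol.~58, 1952.

\bibitem{cjj} W.~Chang, M.~Jafarnia-Jahromi, and R.~Jain, ``Online learning for cooperative multi-player multi-armed bandits,'' in \emph{Proc. IEEE CDC}, 2022.

\bibitem{changlu} W.~Chang and Y.~Lu, ``Optimal cooperative multiplayer learning bandits with noisy rewards and no communication,'' arXiv:2311.06210, 2023.

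\bibitem{nguyen} K.~Nguyen, R.~Parada, and W.~Chang, ``Improved multiplayer bandit algorithms for Bernoulli rewards,'' arXiv:2609.26213, 2026.

\bibitem{kao} H.~Kao, C.-Y. Wei, and V.~Subramanian, ``Decentralized cooperative reinforcement learning with hierarchical information structure,'' in \emph{Proc. ALT}, 2022.

\bibitem{biyik} E.~B{\i}y{\i}k, A.~Lalitha, R.~Saha, A.~Goldsmith, and D.~Sadigh, ``Partner-aware algorithms in decentralized cooperative bandit teams,'' arXiv:2110.00751, 2021.

\bibitem{bcl} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi, ``Bandits with heavy tail,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.

\bibitem{genalti} G.~Genalti and A.~M. Metelli, ``Parameter-free heavy-tailed bandits,'' arXiv:2607.29460, 2026.

\bibitem{dubey} A.~Dubey and A.~Pentland, ``Cooperative multi-agent bandits with heavy tails,'' in \emph{Proc. ICML}, 2020.

\bibitem{wangxu} X.~Wang and M.~Xu, ``Multi-agent multi-armed bandit with fully heavy-tailed dynamics,'' arXiv:2501.19239, 2025.

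\bibitem{feng} D.~Feng, R.~Parada, L.~Jiang, S.~Yi, and W.~Chang, ``Robust multi-agent bandits with heavy-tailed rewards and information asymmetry,'' arXiv:2608.10529, 2026.

\bibitem{arieli} I.~Arieli and Y.~Babichenko, ``Average testing and the efficient boundary,'' Center for the Study of Rationality, Hebrew University of Jerusalem, Discussion Paper 567, 2011.

\bibitem{karandikar} R.~Karandikar, D.~Mookherjee, D.~Ray, and F.~Vega-Redondo, ``Evolving aspirations and cooperation,'' \emph{J. Econ. Theory}, vol.~80, 1998.

\bibitem{chasparis} G.~C. Chasparis, A.~Arapostathis, and J.~S. Shamma, ``Aspiration learning in coordination games,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.

\bibitem{page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.

\bibitem{evendar} E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.

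\bibitem{levin} L.~A. Levin, ``Universal sequential search problems,'' \emph{Probl. Inf. Transm.}, vol.~9, no.~3, 1973.

\bibitem{lattimore} T.~Lattimore, ``The Pareto regret frontier for bandits,'' in \emph{Proc. NeurIPS}, 2015.

\bibitem{hadiji} H.~Hadiji, ``Polynomial cost of adaptation for $\mathcal X$-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.

\end{thebibliography}

\end{document}
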